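# The feedback cost of quantum-enhanced randomness distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical feedback can let a measurement channel distribute shared randomness faster than it carries messages, even after the feedback is subtracted from the yield. We ask how this enhancement depends on the rate $b$ of the feedback. For every channel we bound the net rate in terms of $b$ and the Rényi capacity, allowing entangled inputs and any number of rounds. For the channel which measures one of two mutually unbiased bases in dimension $d\ge4$, we find the exact two-way assisted tradeoff. It is given by the rate–distortion function of the basis bit, so for a fair bit the enhancement initially grows like $\sqrt b$. For a fair bit and no forward assistance, we find the exact tradeoff among protocols whose feedback concerns only the bases. Finally, over all measurement channels with input dimension $d\to\infty$ and capacity below a fixed positive constant, the best net rate at fixed $b>0$ is $(1+o(1))\,b\log d/\log\log d$.

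## I. Summary

Suppose a channel measures Alice's $d$-dimensional input in one of two mutually unbiased bases, chosen by a fair coin, and gives Bob the basis and the result. Its capacity is $\frac12\log d$. If Alice inputs half of a maximally entangled pair and Bob returns the coin, she can recover his result. They then share $\log d$ random bits beyond the one he sent. With this example García-Patrón, Matthews and Winter [1] illustrated a general fact: with feedback, a quantum-classical (qc) channel $\mathcal E$ distributes randomness at a net rate equal to its mutual information $I(\mathcal E)$, which can far exceed its capacity $C(\mathcal E)$.

In the example, one bit of feedback gains $\frac12\log d$ bits. What does a hundredth of a bit gain? And how much could one bit gain on the best possible measurement channel?

We write $R_\leftarrow(\mathcal E;b)$ and $R_\leftrightarrow(\mathcal E;b)$ for the back-assisted and two-way assisted randomness distribution capacities when Bob may send only $b$ bits per channel use. As in [1], all auxiliary communication is subtracted. Formal definitions are in Section II. In Section III we bound these capacities by the regularised Rényi capacity $C_\alpha$.

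**Theorem 1.** *For any channel $\mathcal E$, any $b\ge0$ and any $\lambda>0$,*
$$R_\leftrightarrow(\mathcal E;b)\le C_{1+\lambda}(\mathcal E)+b/\lambda .$$

Cheng and Tomamichel [2, Theorem 4] proved that $C_\alpha(\mathcal E)\to C(\mathcal E)$ as $\alpha\downarrow1$. Taking $\lambda=\sqrt b$ gives

**Corollary 2.** *For any channel, $R_\leftrightarrow(\mathcal E;b)\to C(\mathcal E)$ as $b\to0$.*

Let $\mathcal F_\pi$ be the two-basis channel whose coin has bias $\pi\in(0,\frac12]$, and let $h$ be the binary entropy. In Sections IV and V we determine its whole tradeoff curve for $d\ge4$.

**Theorem 3.** *For $d\ge4$ and $0\le\tau\le\pi$,*
$$R_\leftrightarrow\big(\mathcal F_\pi;\,h(\pi)-h(\tau)\big)=(1-\tau)\log d .$$
*For $d=2,3$ this rate is achievable, and it is optimal except possibly when $\frac1{1+d^2}<\tau<\frac1{1+d}$.*

For a fair coin and $b\to0$, the gain over $C$ is therefore asymptotic to $\sqrt{b\ln2/2}\,\log d$. A square-root gain is also possible without forward assistance. We call a protocol *basis-only* if each back message is a function of the bases used so far and of Bob's private randomness.

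**Theorem 4.** *For $d\ge2$ and $0\le\tau\le\frac12$,*
$$R_\leftarrow\Big(\mathcal F_{1/2};\,\frac{1-h(\tau)}{1+2\tau}\Big)\ge\frac{\log d}{1+2\tau}.$$
*Among basis-only back-assisted protocols, this rate is optimal.*

The protocols for both theorems are basis-only. Within that class, forward assistance is useless for $\mathcal F_{1/2}$ at $b=0$ and at $b=1$, but strictly helpful at every rate in between. The table shows the fraction of the full gain $\frac12\log d$ obtained in each case.

| Feedback rate $b$ | 0.01 | 0.1 | 0.5 |
|---|---|---|---|
| Time-sharing with the protocol of [1] | 1% | 10% | 50% |
| Back assistance (Theorem 4) | 9% | 29% | 71% |
| Two-way assistance (Theorem 3) | 12% | 37% | 78% |

In Section VI we turn to arbitrary qc channels. Let $D(v\|u)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}$.

**Theorem 5.** *Let $\mathcal E$ be qc with input dimension $d$, and put*
$$u=\frac{C(\mathcal E)+2}{\log 2d},\qquad v=\frac{R_\leftrightarrow(\mathcal E;b)}{\log 2d}.$$
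*If $v\ge u$, then $b\ge D(v\|u)$. As $d\to\infty$ this is sharp in the following two cases.*

*(i) For each integer $k\ge2$ there are qc channels $\mathcal E_d$ with $C(\mathcal E_d)/\log d\to1/k$ and $R_\leftrightarrow(\mathcal E_d;D(v\|\frac1k))/\log d\to v$ for all $v\in[\frac1k,1]$.*

*(ii) For each $u\in(0,1)$ there are qc channels $\mathcal E_d$ with $C(\mathcal E_d)/\log d\to u$ and $R_\leftarrow(\mathcal E_d;\log\frac1u)=\log d$.*

In particular, the example of [1] is extremal. Asymptotically, no qc channel of capacity $\frac12\log d$ reaches $\log d$ with less than one bit of feedback.

**Theorem 6.** *Fix $b,C_0>0$. Over qc channels with input dimension $d$ and $C(\mathcal E)\le C_0$, the suprema of $R_\leftarrow(\mathcal E;b)$ and of $R_\leftrightarrow(\mathcal E;b)$ both equal*
$$(1+o(1))\,\frac{b\log d}{\log\log d}\qquad(d\to\infty).$$

Lastly, we show that for rank-one measurements the protocol of [1] uses the least possible feedback.

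**Proposition 7.** *Let $\mathcal E$ have POVM elements $d\,\sigma(y)|\psi_y\rangle\langle\psi_y|$, where $\sigma$ is a strictly positive distribution and the $\psi_y$ are pairwise non-parallel unit vectors. Each of $R_\leftarrow(\mathcal E;b)$ and $R_\leftrightarrow(\mathcal E;b)$ equals $\log d$ if and only if $b\ge H(\sigma)-\log d$.*

### A. Previous work

For classical channels, rate-limited feedback was treated by Ahlswede and Csiszár [3]. There the net rate is $C$ for every $b$. Devetak and Winter [4] found the tradeoff for a fixed classical-quantum state when the classical party sends one message. Our converses must also cover adaptive inputs and measurements by the quantum party. Lami, Regula, Wang and Wilde [5] gave upper bounds on two-way distillable randomness, and Wilde [6] showed that interaction helps for qubit isotropic states. Those results concern unlimited communication.

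The enhancement is a form of the locking effect of DiVincenzo et al. [7]. By guessing the message, they showed that $l$ bits sent one way raise a classical correlation $I_c$ to at most $2^lI_c+l$. For a block with $l=nb$ this gives no bound on the rate. Our converse is also a guessing argument. It applies the guess to a Rényi moment, as in Arimoto's strong converse [8], and compares with an uncorrelated source, as in [5], [9]. Strong locking with short keys is known [10], [11], and we use the construction of Adamczak, Latała, Puchała and Życzkowski [11]. The new part of Theorem 6 is the matching converse.

Our use of covering codes resembles the classical random access codes of [12]. For orders up to two, Lemma 11 adapts an argument of Pitrik and Virosztek [13]. Uncertainty relations of its form have also been used, partly on numerical evidence, in work on steering [14].

## II. Definitions

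Systems are finite dimensional and logarithms are binary. A **qc channel** measures a POVM $\{E_y\}$ and outputs $y$, with distribution $p_\rho(y)=\mathrm{Tr}\,E_y\rho$. Its Holevo information is additive [15], so
$$C(\mathcal E)=\min_\sigma\max_\rho D(p_\rho\|\sigma).\tag{1}$$
A **random-basis channel** draws $G$ from a fixed distribution, measures the $G$-th of $k$ orthonormal bases, and outputs $Y=(G,M)$, where $M$ is the result.

For $\alpha>1$ the sandwiched Rényi divergence is
$$\tilde D_\alpha(\omega\|\sigma)=\tfrac1{\alpha-1}\log\mathrm{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\omega\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$
It does not increase under measurement [16]. The Rényi Holevo information can be written as $\chi_\alpha(\mathcal E)=\inf_{\sigma>0}\max_\rho\tilde D_\alpha(\mathcal E(\rho)\|\sigma)$ [17]. The **Rényi capacity** is $C_\alpha(\mathcal E)=\lim_n\chi_\alpha(\mathcal E^{\otimes n})/n$.

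### A. Protocols with limited feedback

Protocols are those of [1]. The parties start uncorrelated. They make $n$ uses of $\mathcal E$, with inputs $\mathsf X_1,\dots,\mathsf X_n$, interleaved with local quantum processing and finitely many classical messages. We write $F$ for the list of forward messages and $Z$ for the list of back messages, with finite alphabets $\mathcal A_F$ and $\mathcal A_Z$. A back-assisted protocol has no $F$.

At the end Alice outputs $J$ and Bob outputs $K$, from an alphabet of size at most $2^{cn}$, where $c$ depends only on $\mathcal E$. The protocol is **$\epsilon$-good** if $\Pr(J\ne K)\le\epsilon$. Fano's inequality then gives
$$H(K|J),\ H(J|K)\le n\eta,\qquad\eta:=c\epsilon+1/n.\tag{2}$$
The **feedback rate** is $\frac1n\log|\mathcal A_Z|$, and the **net rate** is
$$r=\tfrac1n\big(H(K)-\log|\mathcal A_F|-\log|\mathcal A_Z|\big).$$

**Definition.** $R_\leftrightarrow(\mathcal E;b)$ is the supremum of all $r$ such that, for every $\epsilon>0$ and all large $n$, some $\epsilon$-good protocol has net rate at least $r$ and feedback rate at most $b+\epsilon$. We define $R_\leftarrow(\mathcal E;b)$ likewise, using back-assisted protocols.

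Both quantities are nondecreasing in $b$ and at least $C(\mathcal E)$. We take two facts about qc channels from [1]. First, $R_\leftrightarrow\le I(\mathcal E)\le\log d$. Second, if the input is maximally entangled with a system $\mathsf R$, then Slepian–Wolf coding of the outputs gives
$$R_\leftarrow\big(\mathcal E;H(Y|\mathsf R)\big)\ge I(Y:\mathsf R).\tag{3}$$
For a rank-one POVM, $I(Y:\mathsf R)=\log d$ and $H(Y|\mathsf R)=H(Y)-\log d$.

## III. Rényi upper bound

In this section we prove Theorem 1, and then a weighted single-letter version for qc channels.

### A. Arbitrary channels

Fix an $\epsilon$-good protocol, and let $W$ be any classical record of Bob's which includes $K$.

Suppose we feed Alice a fixed list $z$ of back messages. She produces $(j,f)$ with some probability $a(j,f|z)$, and leaves the $n$ inputs in a conditional state $\rho^{jfz}$. If we feed Bob a fixed list $f$, his actions define a POVM $\{B(w,z|f)\}_{w,z}$ on the $n$ outputs. For fixed $f$ and $z$ the two parties' operations act on different systems, so the actual protocol has the distribution
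$$P(j,w,f,z)=a(j,f|z)\,\mathrm{Tr}\big[B(w,z|f)\,\mathcal E^{\otimes n}(\rho^{jfz})\big].$$
Let $\sigma$ be a state of the outputs such that $\beta(w,z|f):=\mathrm{Tr}\,B(w,z|f)\sigma$ is positive whenever $P$ is. Define the random variable $\Lambda=P/(a\beta)$. All expectations are under $P$.

**Lemma 8.** $n(r-\eta)\le\mathbb E\log\Lambda$.

*Proof.* Since $a$ and $\beta$ are conditional distributions, $-\mathbb E\log a\ge H(JF|Z)$ and $-\mathbb E\log\beta\ge H(WZ|F)$. Hence
$$\begin{aligned}\mathbb E\log\Lambda&\ge H(JF|Z)+H(WZ|F)-H(JWFZ)\\&=I(JFZ:WFZ)-H(F)-H(Z)\\&\ge I(J:K)-\log|\mathcal A_F|-\log|\mathcal A_Z|.\end{aligned}$$
Now apply (2). ∎

For $\sigma>0$ we have
$$\mathbb E\Lambda^\lambda=\sum_z\sum_{j,f}a(j,f|z)\sum_w\frac{\big(\mathrm{Tr}[B(w,z|f)\,\mathcal E^{\otimes n}(\rho^{jfz})]\big)^{1+\lambda}}{\beta(w,z|f)^\lambda}.$$
Keeping the state $\rho^{jfz}$ fixed, extend the inner sum to all outcomes $(w,z')$ of Bob's POVM. By data processing, the result is at most $2^{\lambda\tilde D_{1+\lambda}(\mathcal E^{\otimes n}(\rho^{jfz})\|\sigma)}$. The remaining sums contribute a factor $|\mathcal A_Z|$. Lemma 8, Jensen's inequality and optimisation over $\sigma$ give
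$$n(r-\eta)\le\chi_{1+\lambda}(\mathcal E^{\otimes n})+\tfrac1\lambda\log|\mathcal A_Z|,$$
which proves Theorem 1.

### B. Quantum-classical channels

If $\mathcal E$ is qc, Bob can copy each output on arrival, so we may take $W=(K,Y^n)$. Then $B(k,y^n,z|f)=T(k,z|y^n,f)\,|y^n\rangle\langle y^n|$ for a conditional distribution $T$. With a product reference distribution $\sigma^{\otimes n}$,
$$\Lambda=\frac{\mathrm{Tr}\big[(E_{Y_1}\otimes\dots\otimes E_{Y_n})\rho^{JFZ}\big]}{\sigma(Y_1)\cdots\sigma(Y_n)}.\tag{4}$$
Let $\bar p(y)=\frac1n\sum_i\Pr(Y_i=y)$ be the average output distribution of the protocol.

**Lemma 9.** *For $\lambda>0$, a strictly positive distribution $\sigma$ and a real function $\phi$, put*
$$\Gamma=\max_\rho\sum_yp_\rho(y)^{1+\lambda}\sigma(y)^{-\lambda}2^{\phi(y)}.$$
*Then*
$$\lambda(r-\eta)+\sum_y\bar p(y)\phi(y)\le\tfrac1n\log|\mathcal A_Z|+\log\Gamma .$$

*Proof.* Write $p^{jfz}(y^n)$ for the numerator of (4). Since $\sum_kT(k,z|y^n,f)\le1$,
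$$\mathbb E\big[\Lambda^\lambda2^{\sum_i\phi(Y_i)}\big]\le\sum_{z,j,f}a(j,f|z)\sum_{y^n}p^{jfz}(y^n)^{1+\lambda}\prod_i\sigma(y_i)^{-\lambda}2^{\phi(y_i)}.$$
Under $p^{jfz}$, the law of $y_i$ given the earlier outcomes is $p_\rho$ for some conditional state $\rho$ of $\mathsf X_i$. Summing over $y_n,\dots,y_1$ in turn therefore bounds the inner sum by $\Gamma^n$. The whole expression is at most $|\mathcal A_Z|\Gamma^n$, and we conclude by Jensen's inequality and Lemma 8. ∎

## IV. Turning covering codes into randomness distribution protocols

In this section we prove the achievability parts of Theorems 3 and 4. For a random-basis channel, let
$$\mathcal R(\tau)=\min\{I(G:\hat G):\Pr(\hat G\ne G)\le\tau\}$$
be the rate–distortion function of the basis choice [18]. It is continuous. It equals $h(\pi)-h(\tau)$ for $\mathcal F_\pi$ when $\tau\le\pi$. For $k$ equally likely bases it equals $D(1-\tau\|\frac1k)$ when $1-\tau\ge\frac1k$.

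**Proposition 10.** *For any random-basis channel, $R_\leftrightarrow(\mathcal E;\mathcal R(\tau))\ge(1-\tau)\log d$.*

*Proof.* Fix $\delta>0$. The rate–distortion theorem provides a map $G^n\mapsto\hat G^n$ with at most $2^{n(\mathcal R(\tau)+\delta)}$ values, such that with probability tending to one the two strings differ in at most $n(\tau+\delta)$ places. By its converse, $H(\hat G^n)\ge n\mathcal R(\tau+2\delta)$ for large $n$. The protocol is as follows.

1. Alice inputs halves of $n$ maximally entangled pairs.
2. Bob sends her $\hat G^n$.
3. Alice measures her $i$-th system in the complex conjugate of basis $\hat G_i$, and obtains $\hat M_i$.
4. She sends Bob a hash of $\hat M^n$ of length $\ell=\lceil n((\tau+\delta)\log d+\delta)\rceil$.

Wherever $\hat G_i=G_i$ we have $\hat M_i=M_i$, and Bob knows these positions. With probability tending to one he has at most $d^{n(\tau+\delta)}$ candidates for $\hat M^n$. A uniformly random hash function then fails to single out the right one with probability at most $2^{-n\delta}$. So for some fixed hash function, Bob's estimate $K$ of $J=(\hat G^n,\hat M^n)$ has vanishing error.

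Given $G^n$, Alice's systems are maximally mixed. Hence $H(J)=H(\hat G^n)+n\log d$, and by (2) the net rate is at least
$$(1-\tau-\delta)\log d+\mathcal R(\tau+2\delta)-\mathcal R(\tau)-2\delta-o(1).$$
Now let $\delta\to0$. ∎

For Theorem 4, Alice instead sends the hash through $\mathcal F_{1/2}$ itself. Using the vectors of one basis gives an erasure channel of capacity $\frac12\log d$. In the limit she therefore needs $2\tau n$ further uses, with no more feedback. The net yield is now $n\log d$ from $n(1+2\tau)$ uses and $n(1-h(\tau))$ bits of feedback, as claimed.

## V. Two mutually unbiased bases

In this section we prove the converse parts of Theorems 3 and 4.

### A. An uncertainty relation

**Lemma 11.** *Let $p$ and $q$ be the outcome distributions of a state $\rho$ in two mutually unbiased bases, and let $\alpha>1$. If $d\ge4$ or $\alpha\notin(2,3)$, then*
$$\sum_mp_m^\alpha+\sum_mq_m^\alpha\le1+d^{1-\alpha}.$$

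*Proof.* First let $\alpha\le2$. The Bregman divergence
$$\Delta(\rho,\omega)=\mathrm{Tr}\big[\rho^\alpha+(\alpha-1)\omega^\alpha-\alpha\rho\,\omega^{\alpha-1}\big]$$
is then jointly convex, and so does not increase under mixtures of unitary conjugations [13, Section 3 and Theorem 5]. The dephasing maps $\mathcal M_0,\mathcal M_1$ of the two bases are such mixtures, and $\mathcal M_1\mathcal M_0\rho=\mathbb 1/d$. Thus
$$\sum_mq_m^\alpha-d^{1-\alpha}=\Delta(\mathcal M_1\rho,\mathbb 1/d)\le\Delta(\rho,\mathcal M_0\rho)=\mathrm{Tr}\rho^\alpha-\sum_mp_m^\alpha ,$$
and $\mathrm{Tr}\rho^\alpha\le1$.

Now let $\alpha>2$. Define $t=t_p\in[0,1]$ by $\sum p_m^2=\frac1d+(1-\frac1d)t^2$, and define $t_q$ likewise. The case $\alpha=2$ says that $t_p^2+t_q^2\le1$. It is therefore enough to prove
$$\sum_mp_m^\alpha\le d^{1-\alpha}+(1-d^{1-\alpha})t^2.\tag{5}$$
We may assume $0<t<1$. Put $p_+=\frac{1+(d-1)t}d$ and $p_-=\frac{1-t}d$. The vector $(p_+,p_-,\dots,p_-)$ has the same sum and the same sum of squares as $p$. By Cauchy–Schwarz, every $p_m\le p_+$.

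Let $Q$ be the quadratic which agrees with $x^\alpha$ at $p_+$ and is tangent to it at $p_-$. The third derivative of $x^\alpha$ is positive, so $x^\alpha-Q(x)$ has the sign of $(x-p_-)^2(x-p_+)$. Hence $x^\alpha\le Q(x)$ on $[0,p_+]$, and
$$\sum_mp_m^\alpha\le\sum_mQ(p_m)=p_+^\alpha+(d-1)p_-^\alpha=:S(t).$$
Since $S(0)=d^{1-\alpha}$ and $S(1)=1$, (5) follows if $(S(t)-S(0))/t^2$ is nondecreasing. Equivalently, we need
$$\xi(t):=tS'(t)-2\big(S(t)-S(0)\big)\ge0.$$
We have $\xi(0)=\xi'(0)=0$, and $\xi''=tS'''$ has the sign of $(d-1)^2-(p_+/p_-)^{3-\alpha}$. For $\alpha\ge3$ this is nonnegative, and we are done.

For $2<\alpha<3$ and $d\ge4$, the function $\xi$ is convex and then concave, so it suffices to check
$$\xi(1)=\alpha(1-\tfrac1d)-2+2d^{1-\alpha}\ge0.$$
This expression is convex in $\alpha$ and vanishes at $\alpha=2$. Its derivative there is $(d-1-2\ln d)/d$, which is positive for $d\ge4$. ∎

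### B. Two-way assistance

Let $\pi_g=\Pr(G=g)$. We apply Lemma 9 to $\mathcal F_\pi$ with $\sigma(g,m)=\pi_g/d$ and $\phi(g,m)=-\log\pi_g$. In every protocol $\sum\bar p\,\phi=h(\pi)$. By Lemma 11 with $\alpha=1+\lambda$,
$$\Gamma=d^\lambda\max_\rho\Big(\sum_mp_m^{1+\lambda}+\sum_mq_m^{1+\lambda}\Big)\le1+d^\lambda .$$
For $0<\tau<\frac12$, take $b=h(\pi)-h(\tau)$ and $d^\lambda=(1-\tau)/\tau$. Then
$$\lambda R_\leftrightarrow(\mathcal F_\pi;b)\le-h(\tau)-\log\tau=\lambda(1-\tau)\log d .$$
The orders $2<\alpha<3$ correspond exactly to the interval excepted for $d=2,3$. The case $\tau=\frac12$ follows by monotonicity in $b$, and $\tau=0$ follows from $R_\leftrightarrow\le\log d$. This proves Theorem 3.

### C. Back assistance with basis-only feedback

Here we use causality: the state of an input cannot depend on feedback which arrives later. Put $L=\log d$, and fix an $\epsilon$-good basis-only back-assisted protocol for $\mathcal F_{1/2}$.

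The pair $(G^n,Z)$ can be sampled before Alice acts. Given this pair, $J$ and the inputs are in a state $\omega^z$ which depends only on the value $z$ of $Z$, and $M_i$ is obtained by measuring $\mathsf X_i$ in basis $G_i$. Moreover $J\to(G^n,M^n,Z)\to K$ is a Markov chain. Set $v=H(J|Z)/(nL)$. By (2),
$$r\le\tfrac1nH(K|Z)\le vL+\eta .$$

For fixed $i$ and $z$, define in the state $\omega^z$
$$s=H(\mathsf X_i|\mathsf X^{<i}),\qquad t=H(\mathsf X_i|\mathsf X^{<i}J),\qquad\iota=s-t\ge0.$$
Let $s_g$ and $t_g$ be the same entropies after $\mathsf X_i$ is measured in basis $g$. By (2), the chain rule and data processing,
$$nLv=H(J|G^nZ)\le I(J:M^n|G^nZ)+n\eta\le\sum_i\big(L-\mathbb E\,t_{G_i}\big)+n\eta.\tag{6}$$

We use three facts.

- (a) $s_g\ge\max(s,0)$ and $t_g\ge\max(t,0)$, because dephasing is unital and its output is classical.
- (b) $s':=s_0+s_1-L-s\ge0$ and $t':=t_0+t_1-L-t\ge0$. This is the uncertainty relation with quantum memory [19].
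- (c) $e_g:=\iota-(s_g-t_g)\ge0$, by data processing for $I(J:\mathsf X_i|\mathsf X^{<i})$.

By (a), $|s_0-s_1|\le L-|s|+s'$ and $|t_0-t_1|\le L-|t|+t'$. Let $\kappa$ be the number of modulus at most $L-|s|$ which is nearest to $s_0-s_1$. It lies within $s'$ of $s_0-s_1$. We also have
$$(t_0-t_1)-(s_0-s_1)=e_0-e_1,\qquad e_0+e_1=\iota+t'-s'.$$
With (c), these give two bounds:
$$|t_0-t_1-\kappa|\le\iota+t',\qquad|t_0-t_1-\kappa|\le2L-|s|-|t|+t'\le2L-\iota+t'.$$
Consequently $|t_0-t_1-\kappa|\le L\nu+t'$, where $\nu=\min(\iota/L,1)$.

Write $\Pr(G_i=0|Z=z)=\frac12+\theta$. Since $|\theta|\le\frac12$ and $t'\ge0$,
$$L-\mathbb E[t_{G_i}|z]=\frac{L-t-t'}2-\theta(t_0-t_1)\le\frac{L-t}2-\theta\kappa+L\nu|\theta|.\tag{7}$$
The number $\kappa$ is determined by the state of $\mathsf X_1\cdots\mathsf X_i$, and hence by the messages sent before the $i$-th use. The bit $G_i$ is uniform and independent of those messages, so $\mathbb E\,\theta\kappa=0$. Furthermore, for each $z$,
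$$\sum_it=H(\mathsf X^n|J)\ge0,\qquad\sum_i\iota=I(J:\mathsf X^n)\le H(J|Z=z).$$
Let $\langle\cdot\rangle$ denote the average over $Z$ and a uniformly random $i$. Using these facts with (6) and (7), we obtain
$$v\le\tfrac12+\langle\nu|\theta|\rangle+\eta/L,\qquad\langle\nu\rangle\le v.\tag{8}$$

Let $\zeta(\theta)=1-h(\frac12-\theta)$, which is strictly convex with $\zeta(0)=0$. As the $G_i$ are independent, a protocol with feedback rate at most $b+\epsilon$ satisfies
$$b+\epsilon\ge\tfrac1n\sum_iI(G_i:Z)=\langle\zeta(|\theta|)\rangle\ge\langle\nu\,\zeta(|\theta|)\rangle .$$
For $0<\tau<\frac12$, let $\gamma\theta-\gamma'$ be the tangent to $\zeta$ at $\theta_0=\frac12-\tau$. Then $0\le\gamma'<\gamma$, and (8) yields
$$b+\epsilon+\gamma\eta/L\ge\gamma(v-\tfrac12)-\gamma'v .$$
The right side is strictly increasing in $v$. At $v_0=1/(1+2\tau)$ we have $v_0-\frac12=v_0\theta_0$, so there it equals $v_0\zeta(\theta_0)=(1-h(\tau))/(1+2\tau)$. For this value of $b$ we get $v\le v_0$ in the limit. The endpoints $\tau=0,\frac12$ follow from Theorem 3, and this proves Theorem 4.

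Finally, for $\frac12<v_0<1$ strict convexity gives $v_0\zeta(\theta_0)>\zeta(v_0-\frac12)$. The right side is the feedback which Proposition 10 uses to reach the same net rate. This is the strict advantage of forward assistance stated in Section I.

## VI. The largest enhancement for quantum-classical channels

In this section we prove Theorems 5 and 6 and Proposition 7.

### A. Upper bounds

Let $\sigma^*$ attain the minimum in (1), and put $\sigma=\frac12(\sigma^*+p_{\mathbb 1/d})$. After discarding zero POVM elements, $\sigma$ is strictly positive. Write $L'=\log2d$.

For any $\rho$, let $\ell(y)=\log(p_\rho(y)/\sigma(y))$. Since $\rho\le\mathbb 1$, we have $\ell\le L'$. Under $p_\rho$, the mean of $\ell$ is at most $C(\mathcal E)+1$. The mean of its negative part is at most $\max_{0<x\le1}x\log(1/x)<1$. So its positive part $\ell_+$ has mean at most $C(\mathcal E)+2=uL'$.

Put $\lambda=s/L'$. By convexity, $2^{\lambda\ell}\le1+(2^s-1)\ell_+/L'$. Lemma 9 with $\phi=0$ therefore gives
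$$sv\le b+\log(1-u+u2^s)\qquad\text{for all }s>0.\tag{9}$$
When $v\ge u$, the supremum of $sv-\log(1-u+u2^s)$ over $s>0$ is $D(v\|u)$. This is the inequality of Theorem 5.

If $C(\mathcal E)\le C_0$, choose $2^s=L'/\log L'$ in (9). Then $u2^s\le(C_0+2)/\log L'\to0$ and $s\sim\log\log d$. Thus $R_\leftrightarrow(\mathcal E;b)\le(b+o(1))L'/s$, which is the upper bound of Theorem 6.

### B. Families of examples

By [11, Theorem 16], there is a constant $c_0>0$ with the following property. For all large $d$ and all $k\ge2$, there are $k$ bases in which every state has average outcome entropy at least $(1-\frac1k)\log d-c_0$. Let $\mathcal B_k$ be the channel which chooses uniformly among them. Using (1) for the upper bound and signals from one basis for the lower bound,
$$\tfrac1k\log d\le C(\mathcal B_k)\le\tfrac1k\log d+c_0 .$$

*Theorem 5(i).* Proposition 10 gives $R_\leftrightarrow(\mathcal B_k;D(v\|\frac1k))\ge v\log d$. Since $D(\cdot\|\frac1k)$ is strictly increasing on $[\frac1k,1]$, the inequality just proved gives the matching upper limit.

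*Theorem 6.* Take $k=\lceil\log d\rceil$. Follow $\mathcal B_k$ by an erasure channel which keeps the output with probability $\mu=\min\{1,C_0/(1+c_0)\}$. The result is a qc channel of capacity at most $C_0$. It has $I(Y:\mathsf R)=\mu\log d$ and $H(Y|\mathsf R)=h(\mu)+\mu\log k$. Apply (3) to a fraction $b/H(Y|\mathsf R)$ of the uses, and ignore the rest. The net rate is
$$\frac{b\,\mu\log d}{h(\mu)+\mu\log k}=(1+o(1))\frac{b\log d}{\log\log d}.$$

*Theorem 5(ii).* Let $N=\lfloor d/u\rfloor$, and let $V:\mathbb C^d\to\mathbb C^N$ be a Haar-random isometry. Let $\mathcal E_d$ have the rank-one POVM $\{V^\dagger|y\rangle\langle y|V\}$. By (3), it reaches $\log d$ with feedback rate at most $\log(N/d)\le\log(1/u)$.

It remains to estimate its capacity. For a fixed unit vector $\psi\in\mathbb C^N$, Lévy's lemma gives
$$\Pr\big(\|V^\dagger\psi\|>\sqrt{d/N}+\delta\big)\le2e^{-c_1N\delta^2},$$
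where $c_1>0$ is universal. Put $m=\lceil N/\log N\rceil$. For fixed $\delta$, the unit spheres of all $m$-dimensional coordinate subspaces have $\delta$-nets with at most $\binom Nm(3/\delta)^{2m}=e^{o(N)}$ points in total. By a union bound, for large $d$ some $V$ satisfies
$$\|V^\dagger\Pi\|\le\frac{\sqrt{d/N}+\delta}{1-\delta}$$
for every coordinate projector $\Pi$ of rank $m$.

Letting $\delta\to0$ slowly, we obtain channels for which any $m$ outcomes have total probability at most $u+o(1)$, whatever the input. Every outcome outside the $m$ likeliest has probability at most $1/m$. Hence $H(p_\rho)\ge(1-u-o(1))\log m$. By (1) with $\sigma$ uniform, $C(\mathcal E_d)\le(u+o(1))\log d$. The reverse inequality follows from Subsection VI-A, since here $v\to1$ and $b=\log(1/u)$.

### C. Rank-one measurements

The "if" part of Proposition 7 is (3). For the converse, take two-way protocols with $r\to\log d$, $\eta\to0$ and feedback rate at most $b+o(1)$.

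We first apply Lemma 8 with the reference distribution $\bar p^{\otimes n}$. The numerator of (4) is at most $\prod_id\,\sigma(Y_i)$, so
$$r-\eta\le\log d-D(\bar p\|\sigma).$$
Therefore $\bar p\to\sigma$.

Next we apply Lemma 9 with reference $\sigma$ and $\phi(y)=-\log(d\,\sigma(y))$. Then
$$\sum_y\bar p(y)\phi(y)\to H(\sigma)-\log d,\qquad\Gamma=d^\lambda\max_\rho\sum_y\langle\psi_y|\rho|\psi_y\rangle^{1+\lambda}.$$
Put $\mu=\frac12(1+\max_{y\ne y'}|\langle\psi_y|\psi_{y'}\rangle|)<1$. Any two of the numbers $\langle\psi_y|\rho|\psi_y\rangle$ sum to at most $2\mu$, so all but one of them are at most $\mu$. If there are $N$ outcomes, then $\Gamma\le d^\lambda(1+N\mu^\lambda)$, and Lemma 9 gives
$$H(\sigma)-\log d\le b+\log(1+N\mu^\lambda).$$
Letting $\lambda\to\infty$ completes the proof.

## VII. Conclusion

The quantum enhancement of randomness distribution always needs feedback at a positive rate, but the rate can be very small. For the fair two-basis channel, a small fraction of the full gain costs a feedback rate proportional to the square of that fraction. Bob describes the bases only approximately, and Alice's forward message repairs the resulting errors. For general qc channels, the cost is bounded below by a binary relative entropy. In large dimension, Theorem 6 gives the exact leading-order gain available at bounded capacity.

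Three questions remain open. We do not know whether feedback about the measurement results can beat the curve of Theorem 4. We do not know whether Theorem 3 holds in the excepted interval for $d=2,3$. And we have shown Theorem 5 to be sharp only when $1/u$ is an integer or $v=1$.
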